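\documentclass{article}
\usepackage{amsmath, amssymb, amsfonts, amsthm}
\usepackage{bm}
\usepackage{geometry}
\usepackage[english]{babel}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\allowdisplaybreaks[4]

\title{Limit Laws for the Maximum Interpoint Distance of High Dimensional Sliding Windows of a Linear Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the largest Euclidean distance $M_n$ between $n$ successive windows of length $p=n^{\theta+o(1)}$, $0<\theta\le1$, of a single time series. The series is a short-memory linear process with nonnegative autocorrelations, whose innovations have all moments and kurtosis greater than one. We find an explicit critical exponent $\theta_c$, equal to $2/3$ for Gaussian innovations. For $\theta\le\theta_c$ the normalized $M_n^2$ has a Gumbel limit. For $\theta_c<\theta<1$ it converges to a law that is not of extreme value type, and with limiting probability strictly between zero and one the two most distant windows share almost all of their observations. For $\theta=1$ this probability is one, and the limit is Gumbel if $n/p\to\infty$ and the maximum of a Slepian process if $n/p$ has a finite positive limit. The proofs combine a Gaussian approximation for quadratic forms with Poisson approximation.
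\end{abstract}

\section{Introduction}

Let $\{x_t\}$ be a stationary sequence with variance one and autocorrelations $\{r_k\}$, and let
\[
\bm X_i=(x_i,x_{i+1},\dots,x_{i+p-1})^T,\qquad i=1,\dots,n,
\]
be its sliding windows of length $p$. These vectors are identically distributed, with Toeplitz covariance matrix $\mathbf R=(r_{|i-j|})_{p\times p}$. We ask for the limit law of
\begin{equation}
M_n=\max_{1\le i<j\le n}|\bm X_i-\bm X_j|
\end{equation}
when $n$ and $p$ both grow, where $|\cdot|$ denotes the Euclidean norm. We also ask for the lag $H_n=j-i$ of a pair attaining the maximum, ties being broken arbitrarily. Distances between all pairs of windows are the basis of widely used methods for finding anomalies and repeated patterns in a series; see \citet{Yeh}.

For independent vectors of fixed dimension, limit laws for $M_n$ were obtained by \citet{MR}, \citet{JJ} and \citet{DFS}, among others. For independent vectors of growing dimension with i.i.d.\ components, \citet{TLX} and \citet{HK} proved a Gumbel limit under moment and growth conditions that include a bound on the kurtosis $\kappa_4$. \citet{HJPQ} removed this bound by a truncated Chen--Stein argument. They also found non-Gumbel limits when the distribution of the components changes with $n$ and $\kappa_4$ diverges at least logarithmically.

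Our starting point is the paper of \citet{YF}. They take independent vectors whose components form a mixing stationary sequence with positive correlations, and obtain a Gumbel limit for
\[
\sqrt{\log n}\left(\frac{M_n^2-2p}{\sqrt{pb_p}}-2\sqrt{\log n}+\frac{\log\log n}{4\sqrt{\log n}}\right),
\]
where $b_p$ depends on $\mathbf R$ and $\kappa_4$. Their sample consists of $n$ independent stretches of a time series. Often only one series is available, and vectors with Toeplitz covariance are obtained by moving a window along it. Does the Gumbel law survive? To our knowledge this question has not been studied.

The closest results for overlapping segments come from sequence matching over a discrete alphabet, where the relevant segments have length of order $\log n$. Extreme value laws in that setting are due to \citet{AGW} and \citet{DKZ}. \citet{AW} found a first-order phase transition, which occurs when the segments best suited to form a match are too rare to be present. A similar mechanism drives the generalized random energy model of \citet{Der}; see \citet{BK}.

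In this paper we answer the question for short-memory linear processes with $r_k\ge0$, innovations having all moments and $\kappa_4>1$, and $p=n^{\theta+o(1)}=O(n)$ with $\theta>0$. A Gumbel law holds up to and including the exponent
\begin{equation}\label{thetac}
\theta_c=\frac{4\sum_{k\in\mathbb Z}r_k^2}{6\sum_{k\in\mathbb Z}r_k^2+\kappa_4-3},
\end{equation}
and it fails for $\theta_c<\theta<1$, even for Gaussian white noise. We identify the limit in this range, and also for $\theta=1$.

The transition can be understood as follows. A large distance needs two large norms and a negative inner product. There are about $n^2/p$ effectively different inner products, but only $n/p$ effectively different norms. Beyond $\theta_c$ the supply of large norms runs out, and both ends of the diameter lie near the few highest peaks of $i\mapsto|\bm X_i|$. They can lie near the same peak, because a small shift keeps the norm of a window and makes it almost orthogonal to the original. The two most distant windows then overlap almost completely.

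\section{Main results}

Let $x_t=\mu+\sum_{k\in\mathbb Z}a_k\epsilon_{t-k}$ and $r_h=\sum_ka_ka_{k+h}$. The process does not depend on $n$. We use the following conditions.

\begin{itemize}
\item[(C1)] The $\epsilon_k$ are i.i.d.\ with mean zero, variance one, finite moments of all orders and $\kappa_4=\EE\epsilon_k^4>1$. Moreover $\sum_ka_k^2=1$, and $|a_k|\le K_1(1+|k|)^{-1-\delta}$ for some $K_1>0$ and $\delta\in(0,1)$.
\item[(C2)] $r_h\ge0$ for all $h$.
\item[(C3)] $\log p/\log n\to\theta\in(0,1]$.
\end{itemize}

\begin{remark}
Conditions (C1) and (C2) allow white noise, the $AR(1)$ model with coefficient in $[0,1)$, and finite moving averages with nonnegative weights. No mixing condition is imposed. Condition (C2) is necessary for the three theorems below. Indeed, $M_n^2\ge|\bm X_1-\bm X_{1+h}|^2=2p(1-r_h)+O_P(\sqrt p)$, which is incompatible with all of them if $r_h<0$.
\end{remark}

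Put $g_h=\sum_{k\in\mathbb Z}r_kr_{k+h}$ and
\[
b=8g_0+2(\kappa_4-3),\qquad \rho=\frac{2g_0+\kappa_4-3}{b}\in\Big(0,\frac12\Big),\qquad \sigma=\sqrt\rho,\qquad\tau=\sqrt{1-2\rho}.
\]
Then \eqref{thetac} reads $\theta_c=(1-2\rho)/(1-\rho)$. Write
\[
\MM_n=\frac{M_n^2-2p}{\sqrt{pb}},\qquad T=\frac np .
\]
Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $\Psi(t)=\PP(N_1\le t,N_2\le t)$, where $(N_1,N_2)$ is centered normal with variances $1-\rho$ and covariance $-\rho$. When $T\to\infty$, define $\ell,u,v\ge1$ for large $n$ as the unique solutions of
\begin{equation}\label{levels}
T\ell\phi(\ell)=1,\qquad \frac{n^2}{2p}\,u\phi(u)\,\Psi(\ell-\sigma u)=1,\qquad \frac{p\,\phi(v)}{v}=2\ell^2 .
\end{equation}
We begin with windows that are not too long.

\begin{theorem}\label{th1}
Suppose (C1)--(C3) hold with $\theta\le\theta_c$. Then, for every $x\in\mathbb R$,
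\[
\PP\big(u(\MM_n-u)\le x\big)\to\exp(-e^{-x}),
\]
and $H_n/p\to\infty$ in probability.
\end{theorem}

The factor $\Psi(\ell-\sigma u)$ tends to one if $\theta<\theta_c$. If $p\asymp n^{\theta_c}$ it tends to $\Psi(0)$, which is $\arccos(1/3)/(2\pi)$ for a Gaussian series. For longer windows we need the following objects.

\begin{definition}\label{def}
Let $B$ be a two-sided standard Brownian motion. The Slepian process is $Z(s)=B(s+1)-B(s)$. Its covariance function is $\triangle(s)=(1-|s|)_+$. Let $V(t)=\sqrt2B(t)-|t|$, let $t^*$ be the maximizer of $V$, and define a measure on $C(\mathbb R)$ by
\[
\nu(\cdot)=\EE\big[e^{V(t^*)};\ t^*\in[0,1],\ V(t^*+\cdot)-V(t^*)\in\cdot\,\big].
\]
The peak process $\{(\xi_i,W_i)\}$ is the Poisson process on $\mathbb R\times C(\mathbb R)$ with intensity $e^{-\xi}d\xi\otimes\nu$.
\end{definition}

Lemma \ref{peaks} shows that $\nu$ is a probability measure, and that $\xi_i$ and $W_i$ are the limiting heights and shapes of the highest peaks of $Z$. For $\theta<1$ put $\gamma=\theta/(1-\theta)$ and $\beta=\sigma\sqrt\gamma/\tau$. Then $\beta>1$ exactly when $\theta>\theta_c$. For $f,f'\in C(\mathbb R)$ define
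\begin{equation}\label{kernel}
\mathcal K(f,f')=\int_{\mathbb R}\EE\sup_{t\in\mathbb R}\exp\{V(\gamma t)+\beta f(t)+\beta f'(t+z)\}\,dz ,
\end{equation}
and set
\[
Q_1=\sum_ie^{2\beta\xi_i}\mathcal K(W_i,W_i),\qquad Q_2=\sum_{i\ne j}e^{\beta(\xi_i+\xi_j)}\mathcal K(W_i,W_j),\qquad Q=Q_1+Q_2,
\]
where the second sum is over ordered pairs.

\begin{theorem}\label{th2}
Suppose (C1)--(C3) hold with $\theta_c<\theta<1$. Then $0<Q_1,Q_2<\infty$ almost surely and, for every $x\in\mathbb R$,
\[
\PP\Big(\frac v\tau(\MM_n-2\sigma\ell-\tau v)\le x\Big)\to\EE\exp(-e^{-x}Q).
\]
The limit is not of Gumbel, Fr\'echet or Weibull type. For every fixed $K>0$,
\[
\PP(H_n\le Kp)\to\EE(Q_1/Q)\in(0,1).
\]
\end{theorem}

The last limit does not depend on $K$. So asymptotically the two most distant windows are either far apart in time or share a fraction $1-o(1)$ of their observations, and both cases have positive probability.

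\begin{theorem}\label{th3}
Suppose (C1)--(C3) hold with $\theta=1$.
\begin{itemize}
\item[(a)] If $n/p\to\infty$, then $\PP\big(\frac{\ell}{2\sigma}(\MM_n-2\sigma\ell-\tau v)\le x\big)\to\exp(-e^{-x})$ for every $x\in\mathbb R$.
\item[(b)] If $n/p\to T_0\in(0,\infty)$, then $\MM_n-\tau\sqrt{2\log n}\xrightarrow{d}2\sigma\max_{0\le s\le T_0}Z(s)$.
\end{itemize}
In both cases $H_n/p\to0$ in probability.
\end{theorem}

Every sequence with $n^c\le p\le Cn$, for constants $c,C>0$, has a subsequence covered by one of these theorems. We do not treat $p=n^{o(1)}$ or $p/n\to\infty$. Two applications follow.

\medskip
1. {\it Detection of anomalous windows.} Suppose the null hypothesis is a specified model satisfying (C1)--(C3), with $\theta\le\theta_c$. By Theorem \ref{th1}, the test that rejects when
\[
M_n^2\ge2p+\sqrt{pb}\,\Big(u-\frac1u\log\log\frac1{1-\alpha}\Big)
\]
has asymptotic level $\alpha$. In the settings of the three theorems, $\MM_n/\sqrt{2\log n}$ converges in probability to
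\[
\sqrt{2-\theta}\quad\text{if }\theta\le\theta_c,\qquad\qquad 2\sigma\sqrt{1-\theta}+\tau\sqrt\theta\quad\text{if }\theta>\theta_c .
\]
Both values are smaller than $\sqrt2$, the value for independent vectors. Critical values taken from the independent case therefore give a test whose size tends to zero.

\medskip
2. {\it Significance of a repeated pattern.} The closest pair among windows that are separated in time is called a motif. For the plain Euclidean distance, our proofs also give its null distribution. Condition (C2) is not needed here.

\begin{corollary}\label{cor}
Suppose (C1) and (C3) hold with $\theta<1$, and replace $\MM_n$ by
\[
\frac{2p-\min_{j-i>p}|\bm X_i-\bm X_j|^2}{\sqrt{pb}} .
\]
If $\theta\le\theta_c$, the limit law in Theorem \ref{th1} holds unchanged. If $\theta>\theta_c$, the limit law in Theorem \ref{th2} holds with $Q_2$ in place of $Q$.
\end{corollary}

\section{Proof of main results}

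We take $\mu=0$ and write $L=\log n$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. For $h\ge1$ and $1\le i\le n-h$ put
\[
D_{i,h}=|\bm X_i-\bm X_{i+h}|^2,\qquad G_{i,h}=\frac{D_{i,h}-2p(1-r_h)}{\sqrt{pb}},\qquad \MM(h)=\max_i\frac{D_{i,h}-2p}{\sqrt{pb}} .
\]
Then $\EE G_{i,h}=0$ and $\MM_n=\max_h\MM(h)$. We first quote two lemmas.

\begin{lemma}[\citet{AGG}, Theorem 1]\label{cs}
Let $\{E_\alpha\}$ be finitely many events. Suppose each $\alpha$ has a set of neighbors $B_\alpha\ni\alpha$ such that $E_\alpha$ is independent of $\{E_{\alpha'}:\alpha'\notin B_\alpha\}$. Then the probability that no $E_\alpha$ occurs differs from $\exp\{-\sum_\alpha\PP(E_\alpha)\}$ by at most $b_1+b_2$, where
\[
b_1=\sum_\alpha\sum_{\alpha'\in B_\alpha}\PP(E_\alpha)\PP(E_{\alpha'}),\qquad b_2=\sum_\alpha\sum_{\alpha\ne\alpha'\in B_\alpha}\PP(E_\alpha\cap E_{\alpha'}).
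\]
\end{lemma}

\begin{lemma}[\citet{LLR}, Chapters 4 and 12]\label{llr}
(a) Let two Gaussian vectors have standard normal components and correlations $\Lambda_{ij}$ and $\Lambda'_{ij}$. Suppose $|\Lambda_{ij}|\vee|\Lambda_{ij}'|\le\bar r<1$ whenever $\Lambda_{ij}\ne\Lambda_{ij}'$. Then their distribution functions at $(t_i)$ differ by at most
\[
C(\bar r)\sum_{i<j}|\Lambda_{ij}-\Lambda'_{ij}|\exp\Big\{-\frac{t_i^2+t_j^2}{2(1+\bar r)}\Big\}.
\]
(b) Let $\{Y_h\}$ be a stationary standard Gaussian sequence with correlations $o(1/\log h)$. If $N\to\infty$ and $N(1-\Phi(w))\to t$, then $\PP(\max_{1\le h\le N}Y_h\le w)\to e^{-t}$.

(c) For fixed $t>0$, $\PP(\max_{[0,t]}Z>w)\sim tw\phi(w)$ as $w\to\infty$. As $T\to\infty$, $\ell(\max_{[0,T]}Z-\ell)$ converges to the standard Gumbel law.
\end{lemma}

The next two lemmas concern the Slepian process. They use the method of \citet{Pic}, and are close to known descriptions of Gaussian extremes \citep{KSH}. We prove them in the form we need.

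\begin{lemma}\label{local}
(a) Let $J,J'$ be intervals of length at most $C_0\lambda^{-2}$, possibly equal, with left endpoints $s_0,s_0'$. Put $d=|s_0-s_0'|\wedge1$ and $Y^*=\frac12(\sup_JZ+\sup_{J'}Z)$. For large $\lambda$ and all $y\in\mathbb R$,
\[
\EE e^{\lambda Y^*}\le Ce^{\lambda^2/2-\lambda^2d/4},\qquad \PP(Y^*>y)\le C\lambda^{-1}e^{-\lambda y+\lambda^2/2-\lambda^2d/4},
\]
where $C$ depends only on $C_0$.

(b) Let $Z^\lambda(t)=\lambda(Z(t/\lambda^2)-\lambda)$. Let $F_\lambda,F$ be uniformly bounded measurable functionals on $C[-R,R]$ that vanish when $\max f\le-A$. Suppose that for almost every $x$, almost surely, $F_\lambda(f_\lambda)\to F(x+V)$ whenever $f_\lambda\to x+V$. Then, as $\lambda\to\infty$,
\[
\frac{\lambda}{\phi(\lambda)}\EE F_\lambda(Z^\lambda)\to\int_{\mathbb R}e^{-x}\,\EE F(x+V)\,dx .
\]
\end{lemma}

\begin{proof}
(a) The variable $Y_0=\frac12(Z(s_0)+Z(s_0'))$ has variance $1-d/2$. Regress $\frac12(Z(s)+Z(s'))$ on $Y_0$. The regression coefficient lies between $c_\pm=1\pm C\lambda^{-2}$, so
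\[
Y^*\le\max(c_-Y_0,c_+Y_0)+U/\lambda ,
\]
where $U/\lambda$ is the supremum of the residual. The variable $U$ is independent of $Y_0$, and by Brownian scaling it is sub-gaussian uniformly in $\lambda$. This gives the first bound. For the second, condition on $U$ and use
\[
1-\Phi(t)\le a^{-1}e^{-at+a^2/2}\qquad(t\in\mathbb R,\ a>0)
\]
with $a=\lambda c_\pm\sqrt{1-d/2}$. This inequality follows by integrating $\phi(x)\le e^{-ax+a^2/2}$.

(b) The density of $Z^\lambda(0)$ is $\lambda^{-1}\phi(\lambda)e^{-x-x^2/(2\lambda^2)}$. Given $Z^\lambda(0)=x$, the process $Z^\lambda$ is $x-|t|-x|t|/\lambda^2$ plus a centered Gaussian process whose law does not depend on $x$ and converges to that of $\sqrt2B$. By Borell's inequality, the conditional probability that $\max Z^\lambda>-A$ is at most $Ce^{-cx^2}$ for $x<0$. Dominated convergence finishes the proof.
\end{proof}

When $T\to\infty$, we divide the line into cells $J_k=[k/\ell^2,(k+1)/\ell^2]$ and write
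\[
m=T\ell^2=\ell/\phi(\ell),\qquad Z_k^*=\sup_{J_k}Z,\qquad \zeta_k=\ell(Z_k^*-\ell).
\]
Sums and maxima over cells run over $0\le k\le m$. Lemma \ref{local}(a) with $\lambda=\ell$ gives
\begin{equation}\label{two}
\PP\Big(\frac{\zeta_k+\zeta_l}2>w\Big)\le\frac Cm\,e^{-w}e^{-(|k-l|\wedge\ell^2)/4},\qquad w\in\mathbb R .
\end{equation}
Integrating, for $a>1$ and $A\in\mathbb R$ we get
\begin{equation}\label{twoint}
\EE\exp\Big\{a\Big(\frac{\zeta_k+\zeta_l}2\wedge A\Big)\Big\}\le\frac Cm\,\frac{a\,e^{(a-1)A}}{a-1}\,e^{-(|k-l|\wedge\ell^2)/4}.
\end{equation}
In particular $\PP(\max_k\zeta_k>A)\le Ce^{-A}$, and $\sum_ke^{a\zeta_k}=O_P(1)$ if $a$ stays in a compact subset of $(1,\infty)$.

Fix $A$. Call $s$ \emph{high} if $\ell(Z(s)-\ell)>-A$. Call $s\in[0,T]$ a \emph{peak} if it is high and maximizes $Z$ on $[s-2,s+2]$. Its height is $\ell(Z(s)-\ell)$, and its shape is $t\mapsto\ell(Z(s+t/\ell^2)-Z(s))$.

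\begin{lemma}\label{peaks}
Let $T\to\infty$, and fix $A$, $K>0$ and $R>0$.

(a) With probability $1-o(1)$, the peaks are at distance more than $K$ from one another and from $0$ and $T$. With probability at least $1-C_Ae^{-R/4}-o(1)$, every high point of $[0,T]$ is within $R/\ell^2$ of a peak.

(b) The point process of heights and shapes of the peaks converges in distribution to $\{(\xi_i,W_i):\xi_i>-A\}$, all shapes being restricted to $[-R,R]$. The measure $\nu$ has mass one.
\end{lemma}

\begin{proof}
(a) By \eqref{two}, there is a high point within $K+5$ of $0$ or $T$ with probability $O(1/T)$. Again by \eqref{two}, the probability that $[0,T]$ contains two high points at distance between $R/\ell^2$ and $K+5$ is at most $C_A(e^{-R/4}+\ell^2e^{-\ell^2/4})$, where the constant in the first term does not depend on $K$. Outside these events, let $s\in[0,T]$ be high. The maximizer of $Z$ on $[s-4,s+4]$ is then within $R/\ell^2$ of $s$, so it is a peak.

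Almost surely, $Z$ and $V$ have unique maximizers on every interval with rational endpoints \citep[Lemma 2.6]{KP}. Hence distinct peaks are more than $2$ apart. The first assertion follows on letting $R\to\infty$.

(b) Let $F$ be a continuous function of the height and the restricted shape, with values in $[0,1]$. Take an integer $R'>R+1$. By \eqref{two}, outside an event of probability $C_A(e^{-R'/4}+o(1))/m$, a high point of $J_k$ is a peak if and only if it maximizes $Z$ on $[(k-R')/\ell^2,(k+R')/\ell^2]$.

Apply Lemma \ref{local}(b) on $[-R',R']$ to the functional that equals $F$ at the maximizer if the maximizer is high and lies in $[0,1]$, and is zero otherwise. It has the required continuity, since the maximizer of $V$ is almost surely unique and different from $0$ and $1$. Substitute $\xi=x+\max_{[-R',R']}V$ and let $R'\to\infty$, using $\exp(\max_{[0,1]}V)$ as a dominating variable. For cells in $[0,T]$ we obtain
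\[
m\,\EE\sum_{\text{peaks in }J_k}F\ \longrightarrow\ I(F):=\int_{-A}^\infty\!\int F(\xi,W)\,\nu(dW)\,e^{-\xi}d\xi .
\]
Now retain each peak independently with probability $F$. Apply Lemma \ref{cs} to the events that $J_k$ contains a retained peak, calling two cells neighbors if their distance is at most $6$. Then $b_1=O(1/T)$. Since distinct peaks are more than $2$ apart, \eqref{two} gives $b_2=O(\ell^2e^{-\ell^2/4})$. So $\EE\prod_{\rm peaks}(1-F)\to e^{-I(F)}$, which is the convergence of Laplace functionals. Taking $F=1$ and comparing with Lemma \ref{llr}(c) shows that $\nu$ has mass one.
\end{proof}

Next we pass to Gaussian variables. We use the smoothing of \citet{CCK} together with Stein's exchangeable pairs. See \citet{Koi} for related approximations of homogeneous sums.

\begin{lemma}\label{gauss}
Assume (C1) and (C3). Let $\alpha$ range over any set of pairs $(i,h)$. Let $(Y_\alpha)$ be a centered Gaussian vector whose covariances differ from those of $(G_\alpha)$ by $O(n^{-c})$, uniformly. Then, uniformly in the real numbers $y_\alpha$,
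\[
\PP\big(Y_\alpha\le y_\alpha-L^{-1}\ \forall\alpha\big)-o(1)\le\PP(G_\alpha\le y_\alpha\ \forall\alpha)\le\PP\big(Y_\alpha\le y_\alpha+L^{-1}\ \forall\alpha\big)+o(1).
\]
\end{lemma}

\begin{proof}
As a quadratic form in $(x_t)$, $D_\alpha$ has a matrix with absolute row sums at most $4$ and total absolute sum at most $4p$. Since $\sum|a_k|<\infty$, we can write $D_\alpha=\sum_{j,k}A^\alpha_{jk}\epsilon_j\epsilon_k$, where $A^\alpha$ is symmetric and $A_k^\alpha:=\sum_j|A^\alpha_{jk}|$ satisfies
\begin{equation}\label{rows}
A_k^\alpha\le C,\qquad\sum_kA_k^\alpha\le Cp .
\end{equation}
Let $\widetilde G_\alpha$ be obtained from $G_\alpha$ by halving the terms with $j\ne k$. Let $\Delta_k$ denote the increment of a function of $\epsilon$ when $\epsilon_k$ is replaced by an independent copy $\epsilon_k'$. Then $\sum_k\EE(\Delta_k\widetilde G_\alpha\mid\epsilon)=-G_\alpha$. By exchangeability, for bounded $f$ and for $f=G_{\alpha'}$,
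\begin{equation}\label{ibp}
\EE(G_\alpha f)=\frac12\sum_k\EE(\Delta_k\widetilde G_\alpha\,\Delta_kf).
\end{equation}
Thus $\Gamma_{\alpha\alpha'}=\frac12\sum_k\Delta_k\widetilde G_\alpha\Delta_kG_{\alpha'}$ has mean $\Cov(G_\alpha,G_{\alpha'})$.

Both $\Delta_kG_\alpha$ and $\Delta_k\widetilde G_\alpha$ have the form $p^{-1/2}\sum_jA^\alpha_{jk}\chi_{jk}$, where $\chi_{jk}$ depends only on $(\epsilon_j,\epsilon_k,\epsilon_k')$ and has uniformly bounded moments of each order. Reveal the pairs $(\epsilon_j,\epsilon_j')$ in order. The $j$th martingale difference of $\Gamma_{\alpha\alpha'}$ involves only the terms containing the index $j$, so its $L^q$ norm is at most $C_q(A_j^\alpha+A_j^{\alpha'})/p$. Burkholder's inequality and \eqref{rows} give $\|\Gamma_{\alpha\alpha'}-\EE\Gamma_{\alpha\alpha'}\|_q\le C_qp^{-1/2}$ for every $q\ge2$. There are at most $n^4$ pairs $(\alpha,\alpha')$, so a large $q$ yields
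\begin{equation}\label{gam}
\EE\max_{\alpha,\alpha'}|\Gamma_{\alpha\alpha'}-\Cov(Y_\alpha,Y_{\alpha'})|=O(n^{-c}).
\end{equation}
By \eqref{rows} and Minkowski's inequality, we also have
\begin{equation}\label{third}
\|S\|_q\le C_qn^{2/q}p^{-1/2},\qquad\text{where } S=\max_\alpha\sum_k\big(|\Delta_kG_\alpha|^3+|\Delta_k\widetilde G_\alpha|^3\big).
\end{equation}

The function $L^{-3}\log\sum_\alpha e^{L^3(w_\alpha-y_\alpha)}$ is within $2L^{-2}$ of $\max_\alpha(w_\alpha-y_\alpha)$. Let $\psi(w)$ be its composition with a smooth cutoff whose transition has width $1/(2L)$. It suffices to prove $\EE\psi(G)-\EE\psi(Y)\to0$. Differentiation gives $\sum|\partial_{\alpha\alpha'}\psi|\le L^C$. It also gives functions $U_{\alpha\alpha'\alpha''}\ge0$ with sum at most $L^C$ such that
\[
|\partial_{\alpha\alpha'\alpha''}\psi(w+w')|\le U_{\alpha\alpha'\alpha''}(w)\qquad\text{whenever }\|w'\|_\infty\le L^{-3};
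\]
see \citet[Appendix A]{CCK}. Put $w_t=\sqrt tG+\sqrt{1-t}Y$, with $Y$ independent of $(\epsilon,\epsilon')$. By \eqref{ibp}, Taylor's formula and Gaussian integration by parts,
\[
\frac d{dt}\EE\psi(w_t)=\frac12\sum_{\alpha,\alpha'}\EE\Big[\partial_{\alpha\alpha'}\psi(w_t)\big(\Gamma_{\alpha\alpha'}-\Cov(Y_\alpha,Y_{\alpha'})\big)\Big]+\EE\mathcal R_t .
\]
On $\{S\le L^{-9}\}$ we have $\|\Delta_kG\|_\infty\le L^{-3}$ for all $k$, so $|\mathcal R_t|\le L^CS$. In any case $|\mathcal R_t|\le n^6L^CS$. By \eqref{third}, $\EE S=O(n^{-c})$, and $\EE(S;S>L^{-9})$ decays faster than any power of $n$. Together with \eqref{gam}, this proves the lemma.
\end{proof}

Let $\{Z_h\}_{h\ge1}$ be jointly Gaussian Slepian processes, independent of $Z$, with
\[
\Cov(Z_h(s),Z_{h'}(s'))=\frac{g_{h-h'}}{g_0}\triangle(s-s').
\]
For $1\le h<n$ define
\[
\eta(s,h)=\sigma Z(s)+\sigma Z(s+h/p)+\tau Z_h(s),\qquad \eta^*(h)=\max_{0\le s\le T-h/p}\eta(s,h).
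\]
Here $Z$ represents the squared norms, and $Z_h$ the negative inner products at lag $h$.

\begin{lemma}\label{reduce}
Assume (C1)--(C3). If the levels $y_h$ satisfy
\begin{equation}\label{lev}
\liminf_{n\to\infty}\ \min_h y_h/\sqrt L>2\sqrt{1-\theta},
\end{equation}
then
\[
\PP\Big(\eta^*(h)\le y_h-\frac4L\ \forall h\Big)-o(1)\le\PP(\MM(h)\le y_h\ \forall h)\le\PP\Big(\eta^*(h)\le y_h+\frac4L\ \forall h\ge\sqrt p\Big)+o(1).
\]
\end{lemma}

\begin{proof}
Fix a small $\varepsilon\in(0,\theta/2)$.

Step 1: covariances for $h>n^\varepsilon$. Put $S_{i,h}=\sum_{t=i}^{i+p-1}x_tx_{t+h}$, so that $D_{i,h}=S_{i,0}+S_{i+h,0}-2S_{i,h}$. For $h,h'\ge0$, the fourth moment formula for linear processes gives
\[
\frac{\Cov(S_{i,h},S_{i',h'})}p=\sum_d\triangle\Big(\frac{i'-i-d}p\Big)\Big\{r_dr_{d+h'-h}+r_{d+h'}r_{d-h}+(\kappa_4-3)\sum_ka_ka_{k+h}a_{k+d}a_{k+d+h'}\Big\}.
\]
By (C1), $\sum_k|a_ka_{k+h}|=O((1+|h|)^{-1-\delta})$. So the first term in braces contributes $g_{h-h'}\triangle((i'-i)/p)+O(p^{-\delta})$. If $h\vee h'>n^\varepsilon$, the other two contribute $O(n^{-\varepsilon})$. If $h=h'=0$, the total is $(2g_0+\kappa_4-3)\triangle((i'-i)/p)+O(p^{-\delta})$.

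Now $2g_0+\kappa_4-3=b\sigma^2$ and $4g_0=b\tau^2$. Hence Lemma \ref{gauss} applies to the lags $h>n^\varepsilon$ with $Y_{i,h}=\eta(i/p,h)$.

Step 2: the lags $h\le n^\varepsilon$ are negligible. For these lags, use Lemma \ref{gauss} with $Y$ having exactly the covariances of $G$. The variances are bounded by \eqref{rows}. If $r_h>p^{-1/4}$, then $\MM(h)>y_h$ requires $G_{i,h}>cp^{1/4}$ for some $i$, so a union bound disposes of all such $h$.

For the other lags, apply the fourth moment formula to the linear process $x_t-x_{t+h}$, whose autocovariances are $2r_d-r_{d+h}-r_{d-h}$. Uniformly in these $h$,
\[
b\Var(G_{i,h})=12g_0-16g_h+4g_{2h}+4(\kappa_4-3)(1-r_h)^2+o(1)\le2b+o(1),
\]
because $g_h\ge0$, $g_{2h}\le g_0$ and $0\le r_h\le p^{-1/4}$. The argument for \eqref{rows} also gives $\Var(G_{i,h}-G_{i',h})\le C|i-i'|/p$. By Dudley's bound, the maximum of $Y_{i,h}$ over $p$ consecutive values of $i$ has bounded mean. There are at most $n^{\varepsilon}(T+1)$ such blocks. By Borell's inequality, the probability that some $Y_{i,h}$ exceeds $y_h-L^{-1}$ is at most
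\[
n^{1-\theta+\varepsilon+o(1)}\exp\Big\{-\frac{(\min_hy_h-C)^2}{4+o(1)}\Big\}.
\]
By \eqref{lev}, this tends to zero if $\varepsilon$ is small enough.

Step 3: conclusion. We have $(D_{i,h}-2p)/\sqrt{pb}=G_{i,h}-2r_h\sqrt{p/b}$. The shift is nonpositive for all $h$, and is $O(p^{-\delta/2})$ for $h\ge\sqrt p$. Moreover, outside an event of probability $n^Ce^{-cL^2}$,
\begin{equation}\label{osc}
|\eta(s,h)-\eta(s',h)|\le2/L\quad\text{for all $h$ and all $s,s'\in[0,T]$ with }|s-s'|\le L^{-4}.
\end{equation}
So we may pass from $s=i/p$ to continuous $s$. The lower bound follows from Step 2 and from Step 1 for $h>n^\varepsilon$. The upper bound follows from Step 1 for $h\ge\sqrt p$.
\end{proof}

Now let $\theta<1$, so that $\ell^2\sim2(1-\theta)L$. Consider levels $y_h=y+O(L^{-1/2})$ satisfying \eqref{lev}. Call $(s,h)$ an \emph{exceedance} if $0\le s\le T-h/p$ and $\eta(s,h)>y_h$. Its \emph{ends} are $s$ and $s+h/p$. For a parameter $\lambda\asymp\sqrt L$ define the weights
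\begin{equation}\label{weights}
\omega_k=\Big(\frac p{\lambda\ell^2}\Big)^{1/2}\exp\Big\{\frac{\lambda^2}4-\frac{\lambda y}{2\tau}+\frac{\lambda\sigma}\tau Z_k^*\Big\}.
\end{equation}
Lemma \ref{local}(a), applied to $Z_h$, shows that
\begin{equation}\label{key}
\PP\big(\text{exceedance at lag $h$ with ends in $J_k$ and $J_l$}\mid Z\big)\le Ce^{-\lambda(y_h-y)/\tau}\,\frac{\ell^2}p\,\omega_k\omega_l .
\end{equation}
For given $k,l$ only $O(p/\ell^2)$ lags are possible, so the sum over $h$ is at most $C\omega_k\omega_l$. If we also require $Z\le z$ at the end in $J_k$, then $Z_k^*$ may be replaced by $Z_k^*\wedge z$, and likewise for $J_l$.

\begin{lemma}\label{decouple}
In this setting, assume (C1)--(C3) and $\sum_k\omega_k=O_P(1)$. Suppose that, when the $Z_h$ are replaced by independent Slepian processes, $\PP(\eta^*(h)\le y_h+e_n\ \forall h)$ tends to the same limit $P_0$ for every sequence $e_n=O(1/L)$. Then $\PP(\MM(h)\le y_h\ \forall h)\to P_0$.
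\end{lemma}

\begin{proof}
By \eqref{key}, an exceedance with $h<\sqrt p$ has conditional probability at most $C\ell^2p^{-1/2}(\sum\omega_k)^2=o_P(1)$. In view of Lemma \ref{reduce} and \eqref{osc}, it remains to compare the dependent and the independent field on the grid $s\in L^{-4}\mathbb Z$.

Given $Z$, the event in question is that $Z_h(s)\le t_{s,h}$ at all grid points, where
\[
t_{s,h}=\big(y_h+e_n-\sigma Z(s)-\sigma Z(s+h/p)\big)/\tau .
\]
We have $\max_{[0,T]}Z=\ell+o_P(1)$ and $2\sigma<\sqrt2$. So \eqref{lev} gives $\min t_{s,h}\ge c\sqrt L$ with probability tending to one. Since $e^{-t^2/2}\le e^{-\lambda t+\lambda^2/2}$, we also have $\sum e^{-t_{s,h}^2/2}\le L^C(\sum\omega_k)^2$.

The two fields differ only in their correlations for $h\ne h'$. These are at most $\bar r=\max_{h\ne0}|g_h|/g_0$ in absolute value, and $\bar r<1$ by the Cauchy--Schwarz inequality and $g_h\to0$. For each grid point their absolute sum is $O(L^4)$, because $\sum|g_h|<\infty$. By Lemma \ref{llr}(a), the conditional probabilities differ by at most
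\[
CL^4\sum_{s,h}e^{-t_{s,h}^2/(1+\bar r)}\le L^Cn^{-c}\Big(\sum_k\omega_k\Big)^2=o_P(1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

Put $d_n=\ell-\sigma u$. The condition $\theta\le\theta_c$ means $\rho(2-\theta)\le1-\theta$. Evaluating the second equation in \eqref{levels} at $(1\pm\varepsilon)\sqrt{2(2-\theta)L}$ therefore shows that $u^2\sim2(2-\theta)L$. It follows that $(d_n)_-=o(\ell)$, where $t_-=\max(-t,0)$.

Fix $K\ge10$ and $x_1,x\in\mathbb R$. Take $y=u$, and let $y_h=u+(x_1+o(1))/u$ for $h\le Kp$ and $y_h=u':=u+(x+o(1))/u$ for $h>Kp$. Then \eqref{lev} holds. We take the $Z_h$ independent and verify the hypotheses of Lemma \ref{decouple} with $P_0=\exp(-e^{-x})$.

The vector $(1,1)^T$ is an eigenvector of the covariance matrix of $(N_1,N_2)$, with eigenvalue $\tau^2$. Expanding the density at $(t,t)$ gives the first of the estimates
\begin{equation}\label{psi}
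\Psi(t)\asymp t^{-2}e^{-t^2/\tau^2}\quad(t\le-1),\qquad 0\le(\log\Psi)'(t)\le C(1+t_-)\quad(t\in\mathbb R).
\end{equation}
The second follows from the first, since $\log\Psi$ is concave and so $(\log\Psi)'(t)\le\log\Psi(t)-\log\Psi(t-1)$.

\medskip
Step 1: the weights. Fix $A>0$ and put $z=\ell+A/\ell$. Let $\bar\omega_k$ be $\omega_k$ with $Z_k^*\wedge z$ in place of $Z_k^*$. We claim that $\lambda$ can be chosen so that
\begin{equation}\label{wb}
\bar\omega_k\le C_A\frac{1+(d_n)_-}{\ell}=o(1),\qquad \EE\sqrt{\bar\omega_k\bar\omega_l}\le\frac{C_A}me^{-c(|k-l|\wedge\ell^2)} .
\end{equation}

If $d_n\ge-1$, take $\lambda=\tau u$. Then $\Psi(d_n)\asymp1$, and \eqref{levels} gives
\[
\omega_k\asymp m^{-1}\exp(\sigma uZ_k^*-\sigma^2u^2/2).
\]
Hence $\bar\omega_k\le Cm^{-1}e^{z^2/2}\le C_A/\ell$. The second bound in \eqref{wb} follows from Lemma \ref{local}(a) with parameter $\sigma u$.

If $d_n<-1$, take $\lambda=(u-2\sigma\ell)/\tau$. Direct computation gives
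\[
\lambda^2+2\ell^2=u^2+\frac{2d_n^2}{\tau^2},\qquad \frac{\lambda\sigma}{\tau\ell}=1+\frac{|d_n|}{\tau^2\ell}.
\]
By \eqref{levels} and \eqref{psi}, $\lambda^{-1}e^{-\lambda^2/2}\asymp d_n^2/p$. Therefore
\[
\omega_k\asymp\frac{|d_n|}{\ell}\exp\Big\{\Big(1+\frac{|d_n|}{\tau^2\ell}\Big)\zeta_k\Big\},
\]
and \eqref{wb} follows from \eqref{twoint}.

Weights of cells at distance at least one are independent. So \eqref{wb} implies
\begin{equation}\label{near}
\Delta_n:=\sum_{|k-l|\le2K\ell^2}\EE\,\bar\omega_k\bar\omega_l\to0,\qquad\EE\Big(\sum_k\bar\omega_k\Big)^2\le C_A .
\end{equation}
Call an exceedance \emph{regular} if $Z\le z$ at both ends. With probability at least $1-Ce^{-A}$, all exceedances are regular and $\omega_k=\bar\omega_k$ for all $k$. In particular $\sum\omega_k=O_P(1)$. By \eqref{key}, a regular exceedance with $h\le Kp$ has probability at most $C\Delta_n\to0$.

\medskip
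Step 2: one lag. Let $h>Kp$, and let $I$ be an interval of length $|I|\in\{1,2\}$. We show that
\begin{equation}\label{first}
\PP(\text{regular exceedance $(s,h)$ with }s\in I)\sim|I|e^{-x}u\phi(u)\Psi(d_n)=|I|e^{-x}\frac{2p}{n^2}.
\end{equation}
On $I$, the processes $Z(s)$, $Z(s+h/p)$ and $Z_h(s)$ are independent. So the probability does not depend on $h$ or on the position of $I$, and $\eta(s)=\eta(s,h)$ is a Slepian process on $I$. The process
\[
(N_1(s),N_2(s))=\big(Z(s)-\sigma\eta(s),\ Z(s+h/p)-\sigma\eta(s)\big)
\]
is independent of $\eta$. Its covariance is $\triangle(s-s')$ times the covariance matrix defining $\Psi$. Write $\bar N=N_1\vee N_2$.

Let $J$ be an interval of length $O(\ell^{-2})$, and let $d'=d_n+O(1/\ell)$. Then
\begin{equation}\label{flat}
\PP\Big(\inf_J\bar N\le d'\Big)\sim\PP\Big(\sup_J\bar N\le d'\Big)\sim\Psi(d_n).
\end{equation}
To see this, regress $(N_1,N_2)$ on its value at the left endpoint $s_0$ of $J$. Since $d_n=O(\ell)$, both events lie between the events $\{\bar N(s_0)\le d_n\pm U/\ell\}$, where $U\ge0$ is uniformly sub-gaussian and independent of $\bar N(s_0)$. By \eqref{psi} and $(d_n)_-=o(\ell)$,
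\[
|\log\Psi(d_n\pm U/\ell)-\log\Psi(d_n)|\le o(1)(U+U^2).
\]
Exponentiating and taking expectations gives \eqref{flat}.

Let $\mathcal B_R$ be the event that $u'<\max_I\eta\le u'+R/\ell$ and that $\{s\in I:\eta(s)>u'\}$ has diameter at most $R/\ell^2$. Divide $I$ into $O(\ell^2)$ equal intervals $J$ of length comparable to $\ell^{-2}$. Suppose $\sup_J\eta>u'$ and $\mathcal B_R$ fails. Then there is an interval $J'$ with $\sup_{J'}\eta>u'+R/\ell$, or there is one at distance at least $(R/2-C)/\ell^2$ from $J$ with $\sup_{J'}\eta>u'$. Summing Lemma \ref{local}(a) over $J'$, with $\lambda=u$, gives
\[
\sum_J\PP\Big(\sup_J\eta>u',\ \mathcal B_R^c\Big)\le C(e^{-cR}+o(1))\,u\phi(u).
\]
A regular exceedance in $J$ requires $\inf_J\bar N\le z-\sigma u'=d_n+O(1/\ell)$. By independence and \eqref{flat}, the contribution of $\mathcal B_R^c$ to \eqref{first} is at most $C(e^{-cR}+o(1))u\phi(u)\Psi(d_n)$.

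On $\mathcal B_R$, \eqref{flat} shows that the conditional probability of a regular exceedance, given $\eta$, is $(1+o(1))\Psi(d_n)$ uniformly. By Lemma \ref{llr}(c) and the last display, $\PP(\mathcal B_R)=(|I|e^{-x}+O(e^{-cR})+o(1))u\phi(u)$. Letting $R\to\infty$ proves \eqref{first}.

\medskip
Step 3: Poisson approximation. Consider the indices $\alpha=(j,h)$ with $h>Kp$ and integer $0\le j\le T-h/p-1$. There are $n^2/(2p)+O(n)$ of them. Let $E_\alpha$ be the event that there is a regular exceedance $(s,h)$ with $s\in[j,j+1]$. By \eqref{first}, $\sum\PP(E_\alpha)\to e^{-x}$. The incomplete intervals, one for each lag, contribute $O(p/n)$ in total.

Call $(j,h)$ and $(j',h')$ neighbors if one of $j,j+h/p$ is within distance $2$ of one of $j',j'+h'/p$. The event $E_\alpha$ and the events of its non-neighbors use disjoint Brownian increments, so Lemma \ref{cs} applies. Each index has $O(n)$ neighbors, and hence $b_1=O(p/n)$.

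If $h=h'$ and $|j-j'|=1$, then \eqref{first} for $|I|=1$ and $|I|=2$ gives $\PP(E_\alpha\cap E_{\alpha'})=o(p/n^2)$. These pairs contribute $o(1)$ to $b_2$. All other pairs are conditionally independent given $Z$. By \eqref{key}, they contribute at most
\[
C\sum\EE\,\bar\omega_k\bar\omega_l\bar\omega_{k'}\bar\omega_{l'},
\]
where the sum is over $|k-k'|\le4\ell^2$, $|k-l|\ge9\ell^2$ and $|k'-l'|\ge9\ell^2$. In each term, $(\bar\omega_k,\bar\omega_{k'})$ is independent of $(\bar\omega_l,\bar\omega_{l'})$. By \eqref{near}, the sum is at most $C_A\Delta_n\to0$.

So the probability of no regular exceedance tends to $\exp(-e^{-x})$. Let $A\to\infty$ and apply Lemma \ref{decouple}. The choice $x_1=x$ gives the Gumbel limit. Since the limit does not depend on $x_1$, we also have $u(\max_{h\le Kp}\MM(h)-u)\to-\infty$ in probability. Hence $\PP(H_n\le Kp)\to0$. \qed

\subsection{Proof of Theorem \ref{th2}}

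Take $y=2\sigma\ell+\tau v$. Let $y_h=y+\tau(x_1+o(1))/v$ for $h\le Kp$, and $y_h=y+\tau(x_2+o(1))/v$ for $h>Kp$. We have
\[
\gamma_n:=\frac{v^2}{\ell^2}\to\gamma,\qquad\beta_n:=\frac{\sigma v}{\tau\ell}\to\beta>1,\qquad \frac y\ell\to2\sigma+\frac{\beta\tau^2}\sigma>\frac1\sigma>\sqrt2 .
\]
So \eqref{lev} holds. With $\lambda=v$, \eqref{levels} and \eqref{weights} give $\omega_k\asymp e^{\beta_n\zeta_k}$, and hence $\sum\omega_k=O_P(1)$. By Lemma \ref{decouple}, we may take the $Z_h$ independent.

\medskip
Step 1: both ends are near peaks. Fix $A$. By \eqref{key}, the conditional probability of an exceedance with an end that is not high is at most
\[
C\sum_k\omega_k\cdot\sum_le^{\beta_n(\zeta_l\wedge(-A))}.
\]
By \eqref{twoint}, the last sum has mean at most $Ce^{-(\beta_n-1)A}$. Let $s_i$ be the peaks and put $I_i=[s_i-R/\ell^2,s_i+R/\ell^2]$. By Lemma \ref{peaks}(a), the probability of an exceedance with an end outside $\bigcup I_i$ tends to zero as $n\to\infty$, then $R\to\infty$, and then $A\to\infty$.

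\medskip
Step 2: the conditional probability. Fix $A$ and $R$, and condition on $Z$. By Lemma \ref{peaks} and Skorokhod's representation, it suffices to treat the following situation. The number of peaks is constant, their heights and shapes $(\xi_i^n,W_i^n)$ converge to $(\xi_i,W_i)$, and the peaks are more than $K+2$ away from one another and from $0$ and $T$.

Let $E_{ijh}$ be the event that there is an exceedance $(s,h)$ with $s\in I_i$ and $s+h/p\in I_j$. For given $i$ and $h$, at most one $j$ is possible. Different $i$ involve independent parts of $Z_h$. So these events are conditionally independent.

Write $z=\ell^2(s_i+h/p-s_j)$ and $s=s_i+t/\ell^2$. Let $x=x_1$ if $i=j$, and $x=x_2$ otherwise. Then $E_{ijh}$ is the event
\[
\sup_{|t|\le R,\ |t+z|\le R}\Big\{v\Big(Z_h\Big(s_i+\frac{\gamma_nt}{v^2}\Big)-v\Big)+\beta_n\big(\xi^n_i+\xi^n_j+W_i^n(t)+W_j^n(t+z)\big)\Big\}>x+o(1).
\]
By Lemma \ref{local}(a), $\PP(E_{ijh}\mid Z)=O(\phi(v)/v)$ uniformly. By Lemma \ref{local}(b), if $z$ converges to $z_0\in(-2R,2R)$, then
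\[
\frac v{\phi(v)}\PP(E_{ijh}\mid Z)\to e^{-x}e^{\beta(\xi_i+\xi_j)}k_R(W_i,W_j,z_0),
\]
where
\[
k_R(f,f',z)=\EE\sup_{|t|\le R,\ |t+z|\le R}\exp\{V(\gamma t)+\beta f(t)+\beta f'(t+z)\}.
\]
Since $Z_h$ is stationary, we get the same limit if $t+z$ is used as the time variable. Hence $k_R(f,f',z)=k_R(f',f,-z)$. Put $\mathcal K_R=\int_{-2R}^{2R}k_R\,dz$. This kernel is symmetric, and it increases to $\mathcal K$ as $R\to\infty$.

As $h$ varies, $z$ runs through a lattice of spacing $\ell^2/p$, and $\phi(v)/v=2\ell^2/p$. If $s_i<s_j$, the lattice covers $[-2R,2R]$. If $i=j$, it covers only $(0,2R]$. By dominated convergence,
\[
\sum_h\PP(E_{ijh}\mid Z)\to\begin{cases}2e^{-x_2}e^{\beta(\xi_i+\xi_j)}\mathcal K_R(W_i,W_j),&s_i<s_j,\\ e^{-x_1}e^{2\beta\xi_i}\mathcal K_R(W_i,W_i),&i=j.\end{cases}
\]
The conditional probability that no $E_{ijh}$ occurs therefore tends to $\exp(-e^{-x_1}Q_1^{A,R}-e^{-x_2}Q_2^{A,R})$. The superscripts mean that $\mathcal K_R$ replaces $\mathcal K$ and that only points with $\xi_i>-A$ are used.

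Take expectations, and let $R\to\infty$ and then $A\to\infty$. Step 1, monotone convergence and Lemma \ref{decouple} give
\begin{equation}\label{joint}
\PP(\MM(h)\le y_h\ \forall h)\to\EE\exp(-e^{-x_1}Q_1-e^{-x_2}Q_2).
\end{equation}

\medskip
Step 3: properties of the limit. Clearly $Q_1,Q_2>0$. If $x_1=x_2=x$, then \eqref{key} bounds the conditional probability of an exceedance by $Ce^{-x}(\sum\omega_k)^2$, with $C$ independent of $x$. So the right side of \eqref{joint} tends to one as $x\to\infty$, which means that $Q<\infty$ almost surely.

By \eqref{joint}, the normalized maxima over $h\le Kp$ and over $h>Kp$ converge jointly to $(\log Q_1+\mathcal G_1,\log Q_2+\mathcal G_2)$. Here $\mathcal G_1,\mathcal G_2$ are standard Gumbel variables, independent of each other and of $(Q_1,Q_2)$. The two coordinates are almost surely different, and the first is larger with probability $\EE(Q_1/Q)$. This proves both limit statements.

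The limit law is supported on the whole line, so it is not of Fr\'echet or Weibull type. Suppose it is of Gumbel type. Then $\EE e^{-tQ}=\exp(-ct^a)$ for some $a,c>0$ and all $t>0$. The peak process is the union of two independent copies of itself, with heights lowered by $\log2$. So $Q$ is distributed as $2^{-2\beta}(Q'+Q'')$ plus strictly positive cross terms, where $Q',Q''$ are independent copies of $Q$. Comparing Laplace transforms gives $2^{1-2\beta a}<1$, that is, $a>1/(2\beta)$.

On the other hand, the exponential formula for Poisson processes gives $\EE e^{-tQ_1}=\exp(-c't^{1/(2\beta)})$ with $c'>0$. Since $Q\ge Q_1$, we get $ct^a\ge c't^{1/(2\beta)}$ for all $t>0$. This fails as $t\to0$. \qed

\subsection{Proof of Theorem \ref{th3}}

Here we keep the original, dependent processes $Z_h$. The levels that occur are asymptotic to $\tau\sqrt{2L}$, so \eqref{lev} holds.

\medskip
Step 1: upper bound in (a). Now $\ell\to\infty$ and $\beta_n=\sigma v/(\tau\ell)\to\infty$. Put
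\[
\hat\eta(s,h)=\frac\ell{2\sigma}\big(\eta(s,h)-2\sigma\ell-\tau v\big),\qquad\zeta^*=\max_k\zeta_k .
\]
By Lemma \ref{llr}(c) and \eqref{two}, $\zeta^*$ is asymptotically standard Gumbel. Cover $J_k$ by $O(\beta_n^2)$ intervals of length $v^{-2}$, apply Lemma \ref{local}(a) with $\lambda=v$, and sum over the $O(p/\ell^2)$ possible lags. Given $Z$, the probability that $\hat\eta>w$ at a point with ends in $J_k$ and $J_l$ is at most $C\beta_n^2e^{\beta_n(\zeta_k+\zeta_l-2w)}$.

Let $w_0=O_P(1)$ be a function of $Z$, and let $\varepsilon>0$. Take $w=w_0+\varepsilon$ and sum over the pairs with $\zeta_k+\zeta_l\le2w_0$. Once $\beta_n\ge2$, the sum is at most
\begin{equation}\label{up}
C\beta_n^2e^{-2\varepsilon\beta_n}e^{-4w_0}\Big(\sum_ke^{2\zeta_k}\Big)^2=o_P(1).
\end{equation}
The choice $w_0=\zeta^*$ gives $\max\hat\eta\le\zeta^*+o_P(1)$.

If $h>Kp$, one of the two ends is at distance at least $K/2$ from the highest peak. The two largest $\xi_i$ are almost surely different. By Lemma \ref{peaks}, with asymptotic probability close to one for small $\varepsilon$, all the corresponding pairs of cells satisfy $\zeta_k+\zeta_l\le2(\zeta^*-2\varepsilon)$. On this event, \eqref{up} gives $\max_{h>Kp}\hat\eta\le\zeta^*-\varepsilon$, except with probability $o(1)$.

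\medskip
Step 2: lower bound in (a). Let $s^*$ maximize $Z$ on $[0,T]$, and fix $\varepsilon>0$. By Lemma \ref{peaks}, with asymptotic probability close to one for small $\varepsilon'$, the interval $[s^*,s^*+\varepsilon'/\ell^2]$ lies in $[0,T]$ and $\ell(Z-\ell)\ge\zeta^*-\varepsilon$ on it.

The number of lags with $\sqrt p\le h\le\varepsilon'p/\ell^2$ is asymptotic to $2\varepsilon'v/\phi(v)$. By Lemma \ref{llr}(b), the maximum of $Z_h(s^*)$ over these lags is $v+O_P(1/v)$. Since $\ell=o(v)$, it follows that $\max_{\sqrt p\le h\le Kp}\hat\eta\ge\zeta^*-o_P(1)$.

Thus the maximum of $\hat\eta$ over $h\le Kp$ is $\zeta^*+o_P(1)$, with or without the lags $h<\sqrt p$. Consider the pair formed by the maxima over $h\le Kp$ and over $h>Kp$. In every subsequential limit in $[-\infty,\infty)^2$, the first coordinate is standard Gumbel and is almost surely larger than the second. By Lemma \ref{reduce}, the normalized maxima of $\MM(h)$ have the same subsequential limits. This proves (a), and shows that $\PP(H_n>Kp)\to0$ for every $K>0$.

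\medskip
Step 3: part (b). Lemma \ref{local}(a) and a union bound over $O(nL)$ intervals give $\max_{h<n}\max_{[0,T]}Z_h\le\sqrt{2L}+o_P(1)$. So, uniformly in $s$ and $h$,
\[
\eta(s,h)-\tau\sqrt{2L}\le\sigma Z(s)+\sigma Z(s+h/p)+o_P(1).
\]
Given $Z$ and $\varepsilon$, choose an interval $[s,s+\varepsilon']\subset(0,T_0)$, with $0<\varepsilon'<K$, on which $Z\ge\max_{[0,T_0]}Z-\varepsilon$. By Lemma \ref{llr}(b), $\max_{\sqrt p\le h\le\varepsilon'p}Z_h(s)=\sqrt{2L}+o_P(1)$.

Hence $\max_{h\le Kp}\eta^*(h)-\tau\sqrt{2L}$ tends to $2\sigma\max_{[0,T_0]}Z$ in probability, with or without the lags $h<\sqrt p$. For $h>Kp$ the upper bound has a strictly smaller limit, because $Z$ has a unique maximizer on $[0,T_0]$. We conclude from Lemma \ref{reduce} as in Step 2. \qed

\subsection{Proof of Corollary \ref{cor}}

Lemma \ref{gauss} applies equally to $-G$, which has the same covariances as $G$. Condition (C2) was used only for the lags $h<\sqrt p$ in Lemma \ref{reduce}. So Lemmas \ref{reduce} and \ref{decouple} hold for $\max_i(2p-D_{i,h})/\sqrt{pb}$, without (C2), when all lags are restricted to $h>p$. For the Gaussian field restricted to these lags, the proof of Theorem \ref{th1} gives the limit $\exp(-e^{-x})$. The proof of Theorem \ref{th2} with $K=1$ gives the limit $\EE\exp(-e^{-x}Q_2)$, since only the events $E_{ijh}$ with $i\ne j$ remain. \qed

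\end{document}
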